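# ORACLE COMPLEXITY OF DUAL METHODS FOR THE TRANSPORTATION PROBLEM AND FOR THE PROJECTION OF A REMOTE POINT

Claude

*Autonomous unpublished manuscript*

UDC 519.8

**Abstract.** *Black-box methods are studied for the dual of a transportation problem with $n$ suppliers, $m$ consumers, and unknown tariffs in $[0,1]$. The oracle returns the dual value and a solution of the relaxed problem. In the worst case over supplies and demands, optimal potentials require exactly $m(n-1)+1$ calls, even for randomized methods, and the reduction to the projection of a sufficiently remote point saves no call. For equal supplies, equal demands, $m,n\ge16$, and accuracy $\varepsilon\le(mn)^{-C}$ with an absolute constant $C$, finding potentials or a plan takes $n\min\{m,\ln(1/\varepsilon)\}$ calls up to a factor $O(\ln^2(mn))$.*

**Keywords:** *convex optimization, oracle complexity, lower bound, transportation problem, projection.*

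## INTRODUCTION

Let $A_1,\dots,A_n$, $n\ge2$, be positive supplies and let $B_1\le\dots\le B_m$ be positive demands, with $\sum_iA_i=\sum_jB_j=1$. Scalar products are written as $xy$. For tariffs $c\in[0,1]^{n\times m}$, consider the transportation problem

$$v=\min_{x\in X}cx,\qquad X=\{x\in Y\mid g(x)=0\},\tag{1}$$

where $Y=\{x\ge0\mid\sum_ix_{ij}=B_j,\ j=1,\dots,m\}$ and $g_i(x)=\sum_jx_{ij}-A_i$.

Vorontsova and Nurminski [1] solve such problems by a black-box method of nondifferentiable optimization, after replacing (1) by the search for the projection $P_X(-c/\eta)$. They prove that a unique solution of (1) equals this projection for all small $\eta>0$ (see also [2]), and they regard the replacement as a considerable simplification. This raises two questions. Are transportation problems easier for black-box methods than general convex problems? Does the projection make them easier?

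The experiments in [1] take the $x_{ij}$ as variables. In that form, one gradient of the objective displays all the tariffs, so there is no information barrier to study. This article therefore treats the dual form, whose use goes back to Shor [3]:

$$f_\eta(u)=\max_{x\in Y}\Big\{u\,g(x)-cx-\frac\eta2\|x\|^2\Big\},\qquad u\in\Re^n,\quad\eta\ge0.\tag{2}$$

The function $f_0$ is dual to (1), with $\min f_0=-v$. For $\eta>0$, the function $f_\eta$ is dual to the projection problem.

A method knows $A$ and $B$ but not $c$. Given $(u,\eta)$, the oracle returns $f_\eta(u)$ and the maximizer $x$ in (2), or, equivalently, $x$ and $cx$. For $\eta=0$, consumer $j$ buys everything from the first supplier that maximizes $u_i-c_{ij}$. Since $g(x)\in\partial f_\eta(u)$, lower bounds for this oracle also hold for the usual subgradient oracle.

Potentials $u$ are *$\varepsilon$-optimal* if $f_0(u)\le-v+\varepsilon$. A plan $x\in X$ is *$\varepsilon$-optimal* if $cx\le v+\varepsilon$. For $0<\eta\le\varepsilon$, the minimizers of $f_\eta$ and the projection $P_X(-c/\eta)$ are $\varepsilon$-optimal because $\|x\|\le1$ on $Y$. In [1], the parameter $\eta$ is set equal to the required accuracy. Here a method may choose any $\eta\in[0,\varepsilon]$ at every call. It may be randomized and may perform arbitrary measurable computations. It makes at most $Q\ge1$ calls and must succeed with probability at least $2/3$ for every $c$.

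For general convex functions on a cube, the complexity has order $n\ln(1/\varepsilon)$ and is attained by the center-of-gravity method [4]. An information-theoretic treatment of randomized methods is given in [5]. These lower bounds do not transfer to the narrow class (2), whose members have only $mn$ parameters.

Closer to (2) is the work on demand queries. Paes Leme and Wong [6] find equilibrium prices for integer gross substitute valuations with $n$ aggregate demand calls, up to logarithmic factors. Chakrabarty, Lee, Sidford, and Wong [7] prove that $\Omega(n)$ subgradient calls are needed for the related class of Lovász extensions. Nisan [8] bounds from below the number of deterministic rounds of demand queries for unweighted matching. Goldberg, Lock, and Marmolejo-Cossío [9] give lower bounds for reconstructing an entire list of bids, which an optimization method need not do. To our knowledge, no earlier lower bound for minimizing (2) multiplies $n$ by a growing function of $m$ or $1/\varepsilon$. Counting the tariffs that must be read does not help, since one call inspects them all.

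This article determines the exact worst-case number of calls needed for optimal potentials (Theorems 1 and 2). For equal supplies and sufficiently small $\varepsilon$, it also determines the dependence on accuracy up to logarithmic factors (Theorem 3). Hiding a solution in nested scales is the idea of Nemirovskii and Yudin [4]. The new difficulty is that (2) is a sum over consumers, so one answer carries information from many scales at once.

## CUTTING PLANE ALGORITHM WITH A LINEAR SPAN

The oracle's answers determine $cx$ on the linear span $V$ of the returned matrices. Hence Kelley's model [10] can be enlarged to

$$\varphi(u)=\max_{x\in Y\cap V}\Big\{u\,g(x)-cx-\frac\eta2\|x\|^2\Big\}\le f_\eta(u).$$

For a fixed $\eta\ge0$, this gives the following elementary algorithm.

**Step 0.** Call the oracle at $u=0$ and let $V$ be the span of the returned matrix.

**Step 1.** If $X\cap V\ne\emptyset$, let $u$ minimize $\varphi$ and let $\hat x$ minimize $cx+\frac\eta2\|x\|^2$ on $X\cap V$. Otherwise choose $u$ with $\varphi(u)<-1-\eta/2$.

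**Step 2.** If $\dim V=m(n-1)+1$, output $u,\hat x$ and stop.

**Step 3.** Call the oracle at $u$. If the returned matrix lies in $V$, output $u,\hat x$ and stop. Otherwise extend $V$ by this matrix and go to step 1.

**THEOREM 1.** After at most $m(n-1)+1$ calls, the algorithm outputs a minimizer of $f_\eta$ together with a solution of (1) if $\eta=0$, or with $P_X(-c/\eta)$ if $\eta>0$. This remains true if known two-sided bounds on the $x_{ij}$ are added to $Y$, provided that $X\ne\emptyset$.

**Proof.** Suppose that $X\cap V=\emptyset$. A plane then strictly separates the origin from the polytope $g(Y\cap V)$, so $\varphi$ is unbounded below and step 1 can be executed. Since $f_\eta\ge-1-\eta/2$, we have $\varphi(u)<f_\eta(u)$ in this case.

If $X\cap V\ne\emptyset$, duality for convex programs with linear constraints shows that $\varphi$ attains its minimum, which equals $-c\hat x-\frac\eta2\|\hat x\|^2$.

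The set $Y$ lies in the space of matrices whose column sums are proportional to $B$. This space has dimension $m(n-1)+1$. Thus either stopping condition implies $f_\eta(u)=\varphi(u)$, and weak duality shows that $u$ and $\hat x$ are optimal. Before each call in step 3, the number of previous calls equals $\dim V\le m(n-1)$. ■

We also recall the bound $O(n\ln(1/\varepsilon))$ for $\varepsilon\le1/2$. After $Q$ calls, the error of the center-of-gravity method is at most $(1-1/e)^{Q/n}$ times the variation of the function [4]. At optimal potentials every supplier is best for some consumer, so these potentials differ pairwise by at most one. Since $f_0$ is invariant under a common shift, the cube $[-1,1]^n$ contains a minimizer. As $\|g\|_1\le2$, the method finds $\delta$-optimal potentials with $\delta=4(1-1/e)^{Q/n}$.

A plan is recovered in the standard way [11]. The same run is valid for the function $\max_t\{u\,g(x^t)-cx^t\}$, where $x^t$ are the returned matrices. The minimum of this function on the cube is therefore at least $-v-\delta$. By the minimax theorem, some convex combination $\bar x$ of the $x^t$ satisfies $c\bar x+\|g(\bar x)\|_1\le v+\delta$. Moving $\|g(\bar x)\|_1/2$ units from overloaded to underloaded suppliers gives a $\delta$-optimal plan.

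## TARIFFS WITH NESTED SCALES

Let $\beta$ be the least of all supplies and demands, so that $\beta\le1/\max\{m,n\}$. Put

$$M_\ell=\sum_{j\ge\ell}B_j,\qquad\kappa_\ell=M_{\ell+1}/B_\ell,\qquad A(I)=\sum_{i\in I}A_i.$$

Then $1\le\kappa_\ell\le1/\beta$ for $\ell<m$, and $\kappa_m=0$.

Fix $0<\rho\le\beta/8$. For an $n\times m$ array $y$ with $|y_{i\ell}|\le\rho^\ell$, define

$$s_{i\ell}=\frac12-\sum_{j\le\ell}y_{ij},\qquad c_{i\ell}=s_{i\ell}+\kappa_\ell\,y_{i,\ell+1},\tag{3}$$

where the last term is absent for $\ell=m$. We call $\ell$ the *level*. Backward induction gives

$$\sum_{j\ge\ell}B_jc_{ij}=M_\ell s_{i\ell}.\tag{4}$$

Thus, when consumers $\ell,\dots,m$ all buy from one supplier, their total payment does not depend on the levels beyond $\ell$.

Put $r_\ell=8\rho^{\ell+1}/\beta$. For $j\ge\ell$, we have

$$|c_{ij}-s_{i\ell}|\le2\rho^{\ell+1}+\rho^{\ell+1}/\beta\le r_\ell/4.\tag{5}$$

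In particular, all tariffs lie in $[0,1]$. The suppliers that compete at level $\ell$ form the nonempty set

$$N_\ell(u)=\{i\mid u_i-s_{i\ell}\ge\max_k(u_k-s_{k\ell})-r_\ell\}.$$

**LEMMA 1.** The following statements hold for every $u$.

(a) $N_1(u)\supseteq N_2(u)\supseteq\dots\supseteq N_m(u)$.

(b) In a call with $\eta\le\rho^{\ell+1}$, consumers $j\ge\ell$ buy only from $N_\ell(u)$.

(c) $f_0(u)+v\ge\rho^{\ell+1}\big(M_\ell-A(N_\ell(u))\big)$.

**Proof.** Statement (a) follows from $r_{\ell+1}+2\rho^{\ell+1}\le3\rho^{\ell+1}\le r_\ell$.

Put $d_{ij}=\max_k(u_k-c_{kj})-(u_i-c_{ij})\ge0$. By (5), we have $d_{ij}>r_\ell/2\ge\rho^{\ell+1}$ whenever $i\notin N_\ell(u)$ and $j\ge\ell$. If the maximizer in (2) has $x_{ij}>0$, then $u_i-c_{ij}-\eta x_{ij}\ge u_k-c_{kj}-\eta x_{kj}$ for all $k$. Hence

$$x_{ij}>0\ \Longrightarrow\ d_{ij}\le\eta,\tag{6}$$

which proves (b).

An optimal plan $x^*$ satisfies $f_0(u)+v=\sum_{i,j}d_{ij}x^*_{ij}$. It ships at least $M_\ell-A(N_\ell(u))$ units from outside $N_\ell(u)$ to consumers $j\ge\ell$. This proves (c). ■

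Say that $y$ has *depth* $L$ if $y_{i\ell}=0$ for $\ell>L$. In this case, $c_{ij}=s_{iL}$ for all $j\ge L$.

A randomized method is a distribution over deterministic ones, so it suffices to study deterministic methods on random tariffs. We may assume that a method makes exactly $Q$ calls, at $u^1,\dots,u^Q$, and outputs both potentials $u^{Q+1}$ and a plan $\hat x\in X$. For an array of depth $L$, let $Z$ be the union of those sets $N_L(u^t)$, $t\le Q+1$, that contain at least two suppliers. The next lemma shows that a successful method must make $Z$ large.

**LEMMA 2.** Let $A_i=1/n$, $n\ge16$, $1\le L\le m/8$, and $\varepsilon\le\rho^{L+2}$. Suppose that, under some distribution of arrays of depth $L$, every deterministic method with $Q$ calls satisfies $\Pr\{|Z|\ge n/8\}\le1/8$. Then neither $\varepsilon$-optimal potentials nor an $\varepsilon$-optimal plan can be found with $Q$ calls.

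**Proof.** The first $L$ consumers have total demand at most $1/8$. By Lemma 1(c), $\varepsilon$-optimal potentials satisfy $|N_L(u^{Q+1})|\ge(7/8-\rho)n>n/2$. They are therefore found with probability at most $1/8$.

For plans, choose a supplier $a$ uniformly and independently of $y$, and change $y_{a,L+1}$ to $-\rho^{L+1}$. The resulting tariffs $c^a$ differ from $c$ only in row $a$. The entry $c_{aL}$ decreases by $\kappa_L\rho^{L+1}$, and each $c_{aj}$ with $j>L$ increases by $\rho^{L+1}$. The sets $N_L(u)$ do not change.

Fix $y$, and let $Z$ and $\hat x$ refer to the run on $c$. If $a\notin Z$, the run on $c^a$ is identical. Indeed, at each call one of two cases occurs. If $a\notin N_L(u^t)$, then by Lemma 1(b) the changed tariffs are used in neither problem. If $N_L(u^t)=\{a\}$, then consumers $j\ge L$ all buy from $a$ in both problems, and by (4) they pay the same total.

Put $p_a=\sum_{j>L}\hat x_{aj}$ and $q_a=B_L-\hat x_{aL}$. Consumer $L$ can exchange $\min\{p_a,q_a\}$ units bought from other suppliers for units that later consumers buy from $a$. Under $c^a$, this saves at least $\rho^{L+1}\min\{p_a,q_a\}$.

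The inequality $q_a<B_L/2$ holds for at most one $a$. The inequality $p_a<1/(2n)$ holds for at most $n/4$ suppliers, since each of them ships more than $1/(2n)$ to the first $L$ consumers. For every other $a$, the saving is at least $\beta\rho^{L+1}/2>\varepsilon$.

Consequently, if $|Z|<n/8$, the method succeeds for at most $n/8+n/4+1\le n/2$ values of $a$. Its success probability is at most $1/8+1/2<2/3$. ■

## EXACT NUMBER OF ORACLE CALLS

Let $e_1,\dots,e_n$ be the coordinate vectors. For a given run, put

$$U_{t\ell}=\operatorname{span}\{e_i-e_k\mid i,k\in N_\ell(u^\tau)\text{ for some }\tau\le t\},\qquad U_\ell=U_{Q+1,\ell}.$$

The dimension of $U_\ell$ counts the independent ties between suppliers that the method has achieved at level $\ell$. We show that each of them costs a separate call.

**LEMMA 3.** Let $y$ have depth $L$, with independent entries $y_{i\ell}$ uniform on $[0,\rho^\ell]$ for $\ell\le L$. Then every deterministic method with $Q$ calls, all having $\eta\le\rho^{L+1}$, satisfies

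$$\Pr\Big\{\sum_{\ell=1}^L\dim U_\ell\ge Q\Big\}\le\Gamma\rho,$$

where $\Gamma$ depends only on $n$, $B$, $L$, and $Q$.

**Proof.** Let $S_{tj}$ be the set of suppliers from which consumer $j$ buys at call $t$. The *pattern* of a run consists of all the sets $S_{tj}$, $t\le Q$, and $N_\ell(u^t)$, $t\le Q+1$, $\ell\le L$. There are at most $2^{2mn(Q+1)}$ patterns. Fix one that occurs.

Write a linear form in $y$ as $w=(w_1,\dots,w_L)$, where the block $w_\ell\in\Re^n$ multiplies level $\ell$, and set $w_{L+1}=0$. Let $z^t\in Y$ assign each consumer $j$ entirely to the supplier $\sigma(j)=\min S_{tj}$. By (3), we have $cz^t=\frac12-w^t(y)$, where

$$w^t_1=\sum_jB_je_{\sigma(j)},\qquad w^t_{\ell+1}=\sum_{j>\ell}B_j\big(e_{\sigma(j)}-e_{\sigma(\ell)}\big),\quad1\le\ell<L.$$

Put $W_t=\operatorname{span}\{w^1,\dots,w^t\}$. Lemma 1(b) gives

$$w_{\ell+1}\in U_{t\ell}\quad\text{for all }w\in W_t,\ 1\le\ell\le L.\tag{7}$$

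Call an index $t\le Q+1$ *regular* if both of the following conditions hold.

(i) For every $\ell\le L$ and $i,k\in N_\ell(u^t)$, some $w\in W_{t-1}$ has $w_1=\dots=w_\ell=e_i-e_k$.

(ii) If $t\le Q$, then, for every $j$ and $i,k\in S_{tj}$, the form $c_{kj}-c_{ij}$ belongs to $W_{t-1}$.

Regularity depends only on the pattern. We consider two cases.

**Case 1.** All indices are regular. We prove that $\sum_\ell\dim U_\ell\le Q-1$.

For each $\ell$, construct a basis of $U_\ell$ by extending a basis of $U_{t-1,\ell}$ to one of $U_{t\ell}$ for $t=1,\dots,Q+1$, using differences $e_i-e_k$ with $i,k\in N_\ell(u^t)$. To a basis vector $q$ added at index $t$, attach a form $w\in W_{t-1}$ supplied by (i). By (7),

$$w_1=\dots=w_\ell=q,\qquad w_\ell-w_{\ell+1}\in q+U_{t-1,\ell}.$$

The attached forms are linearly independent. Suppose that a nontrivial combination of them vanishes. Let $\ell$ be the least level occurring in it, and let $t$ be the largest index occurring at that level. Apply the map $w\mapsto w_\ell-w_{\ell+1}$ and reduce modulo $U_{t-1,\ell}$. The forms of larger levels vanish, and so do those of level $\ell$ with smaller indices. What remains is a nontrivial relation modulo $U_{t-1,\ell}$ among the basis vectors added at index $t$, which is impossible.

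The first block of every attached form has coordinate sum zero, whereas $w^1_1$ has coordinate sum one. Hence $1+\sum_\ell\dim U_\ell\le\dim W_Q\le Q$.

**Case 2.** There is a first irregular index $t$. We prove that the set $E$ of arrays producing the pattern has probability $O(\rho)$.

Suppose that $y,y'\in E$ give the same values to all forms in $W_{t-1}$. Then the two runs have the same $u^t$. To see this, use induction on the calls $\tau<t$. On the face of $Y$ defined by the sets $S_{\tau j}$, the cost $cx$ is determined by $cz^\tau$ and the differences $c_{kj}-c_{ij}$ with $i,k\in S_{\tau j}$. By (ii), it is the same function for $y$ and $y'$. For $\eta>0$, the answer is the unique maximizer on this face, and for $\eta=0$ it is $z^\tau$. Thus equal queries receive equal answers.

If (i) fails for $\ell,i,k$, put $\psi=s_{k\ell}-s_{i\ell}$. On arrays of depth $\ell$, this form agrees with no form in $W_{t-1}$. If instead (ii) fails, put $\psi=c_{kj}-c_{ij}$ and $\ell=L$. In either case, there is an array $\Delta$, vanishing at levels beyond $\ell$, such that

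$$\psi(\Delta)=1,\qquad w(\Delta)=0\quad\text{for all }w\in W_{t-1}.\tag{8}$$

It can be chosen to depend only on the pattern and $B$, and not on $\rho$.

By the definition of $N_\ell$, or by (6), every $y\in E$ satisfies $|\psi(y)-(u^t_k-u^t_i)|\le r_\ell$. Therefore $y,\ y+\alpha\Delta\in E$ implies $|\alpha|\le2r_\ell$. It follows that the translates $E+3pr_\ell\Delta$, $p=0,\dots,P-1$, are disjoint.

Put $\theta=24\rho\|\Delta\|_1/\beta$. Since $r_\ell/\rho^j\le8\rho/\beta$ for $j\le\ell$, these translates lie in a box whose volume is at most $\exp((P-1)\theta)$ times that of the original box. Taking $P=\lfloor1/\theta\rfloor+1$ gives $\Pr E\le3\theta$. Summing over the patterns of case 2 completes the proof. ■

Let $\nu_\ell$ be the least number of suppliers whose total supply is at least $M_\ell$, and put $D=\sum_{\ell=1}^m(\nu_\ell-1)$.

**THEOREM 2.** For any $A$ and $B$, there is $\varepsilon_0>0$ such that the following statements hold for $0\le\varepsilon\le\varepsilon_0$.

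(a) Finding $\varepsilon$-optimal potentials requires at least $D+1$ calls. Here $D\ge m(n-1)/2$ if the supplies are equal, and $D=m(n-1)$ if

$$B_m>1-\min_iA_i.\tag{9}$$

(b) If the supplies are equal and $m,n\ge16$, finding an $\varepsilon$-optimal plan requires more than $mn/256$ calls.

**Proof.** (a) Note that $D\ge\nu_1-1=n-1\ge1$. Apply Lemma 3 with $L=m$, $Q=D$, and $\rho$ so small that $\Gamma\rho\le1/8$. Let $\gamma$ be the least positive number of the form $M_\ell-A(I)$, and require $\varepsilon_0\le\gamma\rho^{m+1}/2$.

If the output is $\varepsilon$-optimal, Lemma 1(c) gives $A(N_\ell(u^{Q+1}))\ge M_\ell$ for all $\ell$. Then $\dim U_\ell\ge\nu_\ell-1$, so $\sum_\ell\dim U_\ell\ge Q$. This event has probability at most $1/8$.

Under (9), all $\nu_\ell$ equal $n$. For equal supplies, the inequality $M_\ell\ge(m-\ell+1)/m$ gives $\nu_\ell+\nu_{m+1-\ell}\ge n+1$, whence $D\ge m(n-1)/2$.

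(b) Apply Lemma 3 with $L=\lfloor m/8\rfloor$, $Q=\lfloor mn/256\rfloor$, and $\Gamma\rho\le1/8$, and require also $\varepsilon_0\le\rho^{L+2}$. By Lemma 1(a), we have $U_L\subseteq U_\ell$ for $\ell\le L$. The space $U_L$ is spanned by the edge vectors of a graph on $Z$ without isolated vertices, so $\dim U_L\ge|Z|/2$. With probability at least $7/8$, it follows that $|Z|<2Q/L\le n/8$. Lemma 2 now applies. ■

Under (9), Theorems 1 and 2 show that minimizing $f_\eta$ takes **exactly $m(n-1)+1$ calls** for every $\eta\in[0,\varepsilon_0]$. The count is the same for the linear problem and for the projection of a sufficiently remote point. If, in addition, all subset sums of the demands are distinct, then for $\eta=0$ the subgradient $g(x)$ determines $x$. The count for $f_0$ is then exact for the usual subgradient oracle as well.

The accuracy $\varepsilon_0$ needs only polynomially many digits. If all supplies and demands are multiples of $1/G$, then $\beta,\gamma\ge1/G$, and (8) scales to a system with integer coefficients bounded by $G$. Cramer's rule gives a solution with $\|\Delta\|_1\le(mnG)^{O(mn)}$. Together with the count of patterns, this allows $\ln(1/\varepsilon_0)$ to be polynomial in $m$, $n$, and $\ln G$.

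## LOWER BOUND FOR A PRESCRIBED ACCURACY

Lemma 3 uses an exponentially small ratio $\rho$. A bound close to $n\ln(1/\varepsilon)$ requires a polynomially small one. For this purpose, we make the entries of $y$ discrete and set half of them to zero. A competing supplier with a zero entry keeps the consumer of the preceding level away from those suppliers that drop out with nonzero entries. This limits the number of entries that one call can expose.

**THEOREM 3.** There is an absolute constant $C$ with the following property. Let $A_i=1/n$, $m,n\ge16$, $\lambda=\ln(1/\beta)$, and $0<\varepsilon\le\beta^C$. Then finding $\varepsilon$-optimal potentials, and likewise finding an $\varepsilon$-optimal plan, requires at least

$$\frac{n}{C\lambda}\min\Big\{m,\ \frac{\ln(1/\varepsilon)}{\lambda}\Big\}$$

calls.

**Proof.** We construct a distribution satisfying the hypothesis of Lemma 2. No attempt is made to optimize the constants.

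**1. The distribution.** Put $K=\lceil\beta^{-512}\rceil$ and $\rho=\beta/(32K)\ge\beta^{515}$. Let $L$ be the largest even integer not exceeding

$$\mu=\min\{m/8,\ \ln(1/\varepsilon)/(1030\lambda)\}.$$

For $C\ge2060$, we have $L\ge2$, $L\ge\mu/2$, and $\varepsilon\le\rho^{L+2}$. Moreover, $K\ge(nL)^{256}$, and

$$\eta\le r_\ell,\qquad\rho^\ell/K=4r_\ell\qquad(\ell\le L).\tag{10}$$

Call a pair $(i,\ell)$ with $\ell\le L$ a *cell*, and put $b=\lfloor\log_2(nL)\rfloor+1\le4\lambda$. There is a set $H$ that contains exactly $L/2$ cells of each supplier and contains no product of $b$ suppliers and $b$ levels. To obtain it, split the levels into pairs and let each supplier choose one level from each pair, uniformly and independently. A given product lies in $H$ with probability at most $2^{-b^2}$, and there are at most $(nL)^b<2^{b^2}$ products.

Fix such an $H$. For $(i,\ell)\in H$, put $y_{i\ell}=\rho^\ell\xi_{i\ell}/K$, where the *digits* $\xi_{i\ell}$ are independent and uniform on $\{1,\dots,K\}$. All other entries and digits are zero.

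Consider a deterministic method and regard its output $u^{Q+1}$ as one more call, with $\eta=0$. Suppose that

$$R:=Q+1\le nL/(64b).\tag{11}$$

**2. Marking the cells.** Initially, the cells outside $H$ are marked. The calls are then processed in order. For a call at $u$, write $N_\ell=N_\ell(u)$ and let $S_j$ be the set of suppliers used by consumer $j$. Let $h$ be the least $\ell\le L$ with $|N_\ell|=1$, or $h=L$ if there is none.

For $\ell=1,\dots,h$, process the group $N_\ell\times\{\ell\}$ (first type) and then, if $\ell\ge2$, the group $S_{\ell-1}\times\{\ell\}$ (second type). If a group has no marked cell, mark its first cell and call this a *disclosure*. Then take the first marked cell $(k,\ell)$ of the group as its reference. Mark all its remaining unmarked cells and call them *deduced*. Let $F$ be the total number of deduced cells.

**3. Many deductions are improbable.** Let $(i,\ell)$ be deduced with reference $(k,\ell)$. By Lemma 1(a),(b), the cells of $i$ and $k$ at smaller levels are already marked. According to the type of the group, the definition of $N_\ell$ or (6) gives

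$$|(u_i-s_{i\ell})-(u_k-s_{k\ell})|\le r_\ell\quad\text{or}\quad|(u_i-c_{i,\ell-1})-(u_k-c_{k,\ell-1})|\le r_\ell.$$

By (10) and $\kappa_{\ell-1}\ge1$, changing $\xi_{i\ell}$ alone changes the relevant difference by at least $4r_\ell$. Hence $\xi_{i\ell}$ is determined by $u$, $k$, the type, and the previously marked digits.

Once a call has been processed, its answer can be computed from the marked digits and the pair $(h,\min N_h)$. For $j<h$, the tariffs $c_{ij}$, $i\in S_j$, involve only marked digits. Optimizing over the suppliers with known $c_{ij}$ therefore recovers the purchases and payment of consumer $j$. If $h=L$, the same holds for $j\ge L$, since $S_j\subseteq N_L$. If $h<L$, consumers $j\ge h$ all buy from the single element of $N_h$, and (4) gives their total payment.

Define the *record* of a run as follows. For every cell, it states whether the cell is deduced and, if so, gives the call, the type, and the reference. For every call, it gives $(h,\min N_h)$. By (11), the number of records is at most

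$$(1+2Rn)^{nL}(nL)^R\le(nL)^{3nL}.$$

Given the record and all digits that are not deduced, we can replay the method and recover the deduced digits in order. Thus a record with $F$ deductions arises from at most $K^{|H|-F}$ arrays, and

$$\Pr\{F\ge nL/64\}\le(nL)^{3nL}K^{-nL/64}\le(nL)^{-nL}\le1/8.\tag{12}$$

**4. Disclosures are few.** A disclosure in a group with at least two cells is followed by a deduction in that group. There are at most $F$ such disclosures. Each call has at most one group of the first type consisting of a single cell.

Consider a disclosure of $(i,\ell)$ in a group of the second type. This cell was unmarked after the group $N_\ell\times\{\ell\}$ had been processed. Therefore $(i,\ell)\in H$ and $i\in N_{\ell-1}\setminus N_\ell$.

We claim that $N_\ell\times\{\ell\}\subseteq H$. Otherwise some $k\in N_\ell$ has $y_{k\ell}=0$. Since $c_{i,\ell-1}=s_{i\ell}+(1+\kappa_{\ell-1})y_{i\ell}$ and $y_{i\ell}\ge4r_\ell$, we obtain

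$$u_k-c_{k,\ell-1}=u_k-s_{k\ell}\ge u_i-s_{i\ell}-r_\ell\ge u_i-c_{i,\ell-1}+3r_\ell.$$

This contradicts (6), because $i\in S_{\ell-1}$.

Suppose that one call has such disclosures at levels $\ell_1<\dots<\ell_{2b-1}$. The nested sets $N_\ell$ decrease strictly at each of these levels, so $|N_{\ell_b}|\ge b$. By the claim, $N_{\ell_b}\times\{\ell_1,\dots,\ell_b\}\subseteq H$, contrary to the choice of $H$. Thus each call has at most $2b-2$ disclosures of the second type. Altogether, at most $2F+2bR$ cells of $H$ are marked.

**5. Completion of the proof.** If $|N_L|\ge2$ in a call, then $h=L$. Hence all cells of every supplier in $Z$ are marked, and

$$|Z|L/2\le2F+2bR\le2F+nL/32.$$

Thus $|Z|\ge n/8$ implies $F\ge nL/64$. By (12) and Lemma 2, no method satisfying (11) succeeds. Consequently,

$$2Q\ge Q+1>\frac{nL}{64b}\ge\frac{n\mu}{512\lambda},$$

which gives the stated bound for a sufficiently large $C$. ■

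The upper bound $O(n\min\{m,\ln(1/\varepsilon)\})$ established earlier matches Theorem 3 up to a factor $O(\lambda^2)$. For equal demands, $\lambda\le\ln(mn)$. In particular, for the $n\times n$ assignment problem and $\exp(-n)\le\varepsilon\le n^{-C}$, no method using this oracle improves on the center-of-gravity bound by more than a factor $O(\ln^2n)$.

## LIMITS OF THE LOWER BOUNDS

**Logarithmic factors.** The logarithms in Theorem 3 cannot all be removed.

**THEOREM 4.** Under (9) and for $0<\varepsilon<1$, a deterministic method finds $\varepsilon$-optimal potentials with $O(n+n\ln(1/\varepsilon)/\ln n)$ calls, all having $\eta=0$.

**Proof.** By (9), every plan has $x_{im}>0$ for all $i$. Complementary slackness shows that the optimal potentials are $u_i=c_{im}+\mathrm{const}$. For the current $u$, put $\zeta_i=(u_i-c_{im})-(u_1-c_{1m})$ and suppose that $|\zeta_i|\le\omega$ for all $i$. Then $u$ is $2\omega$-optimal. Initially, $u=0$ and $\omega=1$.

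The choice of consumer $m$ reveals a largest $\zeta_i$. By temporarily lowering the potential of each chosen supplier by $3\omega$, we sort the $\zeta_i$ in $n$ calls. One call also tests whether $\zeta_i>\theta$ for $i\ne1$: add $\theta$ to $u_1$ and make all potentials other than $u_1,u_i$ very low.

Divide $[-\omega,\omega]$ into $\lceil\sqrt n\rceil$ equal intervals, and locate each division point in the sorted list by bisection. This takes $O(\sqrt n\ln n)$ calls and identifies an interval containing each $\zeta_i$. For $i\ne1$, subtract the midpoint of that interval from $u_i$. Thus $O(n)$ calls divide $\omega$ by at least $\sqrt n$. ■

For $m=n$, $A_i=1/n$, and $B_j=1/n^2$ for $j<m$, condition (9) holds and $\lambda=2\ln n$. Hence, for potentials, at least one of the two logarithms in the term $n\ln(1/\varepsilon)/\lambda^2$ is necessary.

**Remoteness of the projected point.** Some restriction on $\eta$ is also necessary. For $\eta>n/\beta$, a call at $u=0$ returns

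$$x_{ij}=\frac{B_j}{n}+\frac1\eta\Big(\frac1n\sum_kc_{kj}-c_{ij}\Big)>0.$$

This reveals the tariffs up to a constant in each column, which determines the optimal plans and potentials. Thus a near point gives the required information in one call, whereas a remote one may need $m(n-1)+1$.

## CONCLUSIONS

For the dual oracle (2), the worst-case complexity of finding optimal potentials is exactly $m(n-1)+1$ calls, although the dual function has only $n$ variables. Neither randomization nor the reduction to the projection of a sufficiently remote point lowers this number. For equal supplies and $m,n\ge16$, an optimal plan also requires $\Theta(mn)$ calls. Under the same conditions and for $\varepsilon\le\beta^C$, the better of the linear span algorithm and the center-of-gravity method is optimal up to a factor $O(\ln^2(1/\beta))$.

These bounds do not apply to methods that read the tariffs directly. The exact power of the logarithm and the complexity at coarser accuracies remain open.
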